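# Achievable target error in unsupervised domain adaptation: the optimal divergence and the optimal constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantee for unsupervised domain adaptation bounds the target error of the source risk minimizer by $2\lambda+d$. Here $\lambda$ is the error of the best joint classifier and $d$ is the $\mathcal H\Delta\mathcal H$ discrepancy. Both terms are known to be needed. We determine whether the constants, and the discrepancy itself, are the best that any algorithm can use.

First, for every hypothesis class and every $c\ge1$, we identify the pointwise smallest divergence between the marginals for which error $c\lambda+\text{divergence}$ is achievable. Second, we compute the exact minimax error given $\lambda$ and $d$. For $\lambda\le1/4$ it is $\min\{1/2,\,2\lambda(1-\lambda)+d\}$. Third, we show that comparing $k$ classifiers at a time, instead of two, breaks the factor $2$. The optimal coefficient of $\lambda$ is $2$ for $k=3$, is $(17+7\sqrt7)/27\approx1.316$ for $k=4$, and is $1+(2\beta+o(1))/k$ for large $k$, where $\beta$ is Bernstein's constant. Proper predictors cannot obtain these gains. For the squared loss, improper prediction lowers the optimal coefficient from $5$ to $2$ with the ordinary discrepancy.

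## 1 Introduction

Labelled data are often collected under one distribution while predictions are needed under another. In unsupervised domain adaptation, the learner sees labelled data from a source $P$ and unlabelled data from a target $Q$. The standard analysis, due to Ben-David et al. [1], shows that every classifier $h$ in a class $\mathcal H$ satisfies

$$R(h;Q)\le R(h;P)+\lambda^\star+d_2. \tag{1}$$

Here $\lambda^\star$ is the smallest sum of source and target errors in $\mathcal H$. The discrepancy $d_2$ is the largest change, between the two domains, in the disagreement of two classifiers. In particular, a source risk minimizer has target error at most $2\lambda^\star+d_2$.

This inequality motivates many adaptation methods [2, 3], and later work has proposed a range of replacements for $d_2$ [4, 5, 6, 7]. The known lower bounds are much coarser. Neither a small $\lambda^\star$ nor a small $d_2$ suffices alone [8]. In testable learning with distribution shift, an error of order $\lambda^\star$ is unavoidable [9], while the algorithms of [10] pay $\lambda^\star$ plus the optimal source error, as in (1). Recently, Stavropoulos [11] asked for the best available guarantee when $\lambda^\star$ is arbitrary, and proposed a benchmark based on multiaccuracy. To our knowledge, neither the optimal constants nor an optimal divergence have been determined. We address the following question:

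> *What is the smallest target error that any algorithm can guarantee in terms of $\lambda^\star$, and which divergence between the marginals does that guarantee require?*

The answer involves committees. For a distribution $\mu$ on $\mathcal H$, let $u_\mu(x)$ be the weight of the minority when the committee $\mu$ votes on $x$. We define the *dissent divergence*

$$D_c(P_X,Q_X):=\sup_\mu\big\{\mathbb E_{Q}\,u_\mu(X)-c\,\mathbb E_{P}\,u_\mu(X)\big\}. \tag{2}$$

After describing the setting in Section 2, we show in Section 3.1 that error $c\lambda^\star+D_c$ is achievable for each $c\ge1$. For no class and no pair of marginals can $D_c$ be replaced by a smaller number. In Section 3.2 we derive the exact minimax error under the classical discrepancy and under its higher-order versions. Section 3.3 quantifies the loss incurred by proper predictors and by predictors that ignore the target data. The appendix treats other losses and finite samples, and contains all proofs.

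## 2 Setting

We work with population distributions in the main text. Risk is affine in the predictor, so our unrestricted lower bounds also apply to the expected risk of any learner that uses samples. Appendix C gives a finite-sample upper bound.

### 2.1 Data distribution and predictors

**Source and target.** Let $P,Q$ be distributions on $\mathcal X\times\{0,1\}$ with marginals $P_X,Q_X$. Let $\mathcal H$ be a nonempty class of measurable functions $\mathcal X\to\{0,1\}$. The learner knows the *problem* $(\mathcal H,P,Q_X)$, but not the target labels.

**Predictors.** A predictor is a measurable $g:\mathcal X\to[0,1]$, which outputs label $1$ with probability $g(x)$. It is *deterministic* if it is $\{0,1\}$-valued, and *proper* if it belongs to $\mathcal H$. We write

$$R(g;Q):=\mathbb E_Q|g(X)-Y|,\qquad \rho_Q(g,h):=\mathbb E_Q|g(X)-h(X)|.$$

**Committees.** A committee is a finitely supported distribution $\mu$ on $\mathcal H$. Its vote is $m_\mu(x):=\mathbb E_{h\sim\mu}h(x)$. Its dissent is $u_\mu:=\psi(m_\mu)$, where $\psi(m):=\min\{m,1-m\}$.

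### 2.2 Joint error and discrepancy

The joint error is

$$\lambda^\star(P,Q):=\inf_{h\in\mathcal H}\{R(h;P)+R(h;Q)\}.$$

The *agreement pattern* of bits $z_1,\dots,z_k$ is $(\mathbf 1\{z_i=z_1\})_{i=2}^k$. For $k\ge2$, the *discrepancy of order $k$*, denoted $d_k$, is the supremum over $h_1,\dots,h_k\in\mathcal H$ of the total variation distance between the laws, under $P_X$ and $Q_X$, of the agreement pattern of $h_1(X),\dots,h_k(X)$.

These quantities use no labels and are nondecreasing in $k$. The first one,

$$d_2=\sup_{h,h'\in\mathcal H}|\rho_P(h,h')-\rho_Q(h,h')|,$$

is the term $\frac12d_{\mathcal H\Delta\mathcal H}$ of [1].

### 2.3 Worst-case risk over the unobserved labels

The observations do not determine the target risk. We therefore evaluate a predictor on all observationally equivalent targets, a criterion used for linear models with hidden confounding in [12]. Let $\mathcal Q$ be the set of labelled distributions with marginal $Q_X$. Let $\mathcal Q_\lambda$ consist of those with $\lambda^\star(P,Q)\le\lambda$.

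**Definition 1 (Worst-case excess risk).** For $c\ge1$, set

$$W_c(g):=\sup_{Q\in\mathcal Q}\{R(g;Q)-c\,\lambda^\star(P,Q)\},\qquad \Delta_c:=\inf_gW_c(g).$$

A minimizer of $W_c$ is a *minimax predictor*.

Thus $\Delta_c$ is the smallest valid additive term among all those computable from $(\mathcal H,P,Q_X)$. Coefficients $c<1$ are not of interest. With source labels given by some $h\in\mathcal H$ and fair-coin target labels, they force an additive term $(1-c)/2$ even when $P_X=Q_X$.

**Definition 2 (Minimax error).** For $\lambda\in[0,1/2]$ and $d\in[0,1]$, set

$$\mathfrak M_k(\lambda,d):=\sup_{(\mathcal X,\mathcal H,P,Q_X)}\ \inf_g\ \sup_{Q\in\mathcal Q_\lambda}R(g;Q),$$

where the outer supremum ranges over problems with $d_k\le d$ and $\mathcal Q_\lambda\ne\emptyset$.

The predictor in Definition 2 may depend on the budget $\lambda$. The predictor in Definition 1 needs no such information.

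## 3 Theoretical results for binary classification

We first solve each problem individually. We then take the worst case under a discrepancy constraint, and finally compare with restricted learners.

### 3.1 Minimax results for a fixed problem

The supremum over target labels reduces to a supremum over the class.

**Proposition 1 (Worst-case excess risk and its minimum).** *For every problem and every $c\ge1$:*

*(a) $W_c(g)=\sup_{h\in\mathcal H}\{\rho_Q(g,h)-cR(h;P)\}$ for every predictor $g$.*

*(b) A minimax predictor exists, and*

$$\Delta_c=\sup_\mu\big\{\mathbb E_Qu_\mu-c\,\mathbb E_{h\sim\mu}R(h;P)\big\}. \tag{3}$$

A minimax predictor stays close to every hypothesis on the target, with a tolerance that grows with the source error of that hypothesis. Maximizing (3) over the source labels gives our first main result.

**Theorem 3.1 (The optimal divergence).** *Fix $\mathcal H$, $P_X$, $Q_X$ and $c\ge1$.*

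*(a) For every $P$ with marginal $P_X$, a minimax predictor $g$ satisfies*

$$R(g;Q)\le c\,\lambda^\star(P,Q)+D_c(P_X,Q_X)\qquad\text{for all }Q\in\mathcal Q.$$

*(b) For every $D<D_c(P_X,Q_X)$, there is a $P$ with marginal $P_X$ such that every predictor $g$ has $R(g;Q)>c\,\lambda^\star(P,Q)+D$ for some $Q\in\mathcal Q$.*

Both results are proved in Appendix D.1. The dissent divergence lies below both the discrepancy and the usual density-based quantities:

$$D_2\le d_2,\qquad D_c\le\tfrac12\sup_{B}\{Q_X(B)-cP_X(B)\}.$$

The first inequality is part of Theorem 3.3 below. The second follows by integrating over the level sets of $u_\mu\in[0,1/2]$. In particular, $D_c=0$ whenever $dQ_X/dP_X\le c$.

For $c=1$, Theorem 3.1 has no separate source-error term. Nothing is lost relative to (1), since (1) itself implies $\Delta_1\le\inf_hR(h;P)+d_2$.

### 3.2 Minimax results under a discrepancy constraint

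We now ask how much $d_k$ reveals about the achievable error. For a random variable $U\in[0,1/2]$, let $\Pi_k(U)$ be the law of the agreement pattern of $k$ bits that are i.i.d. Bernoulli$(U)$ given $U$. Define

$$G_k(\lambda,d):=\sup\big\{\mathbb EU'-\mathbb EU:\ U,U'\in[0,\tfrac12],\ \mathbb EU\le\lambda,\ \mathrm{TV}(\Pi_k(U),\Pi_k(U'))\le d\big\}.$$

The worst case over all classes and distributions is exactly this one-dimensional moment problem.

**Theorem 3.2 (Exact minimax error).** *For $k\ge2$, $\lambda\in[0,1/2]$ and $d\in[0,1]$,*

$$\mathfrak M_k(\lambda,d)=\min\{\tfrac12,\ \lambda+G_k(\lambda,d)\}.$$

*For the classical discrepancy, this gives*

$$\mathfrak M_2(\lambda,d)=\begin{cases}\min\{\frac12,\ 2\lambda(1-\lambda)+d\},&\lambda\le\frac14,\\[2pt] \min\{\frac12,\ \lambda+\frac18+d\},&\lambda\ge\frac14.\end{cases} \tag{4}$$

The proof is in Appendix D.2. For small $\lambda$ and $d$, the bound $2\lambda+d$ can therefore be improved by exactly $2\lambda^2$. Both leading constants are optimal, even for randomized improper learners that know $P$ and $Q_X$. The lower bound is approached within $\eta$ by classes of size $\max\{k,\lceil\eta^{-2}\rceil\}$, so it does not need a large VC dimension.

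The factor $2$ has a simple cause. Two committee members disagree with probability $2u(1-u)$. This is close to $2u$ for a lopsided vote and equals $u$ for a tie. Pairwise statistics cannot distinguish many lopsided votes from a few ties, but higher-order statistics can. Their power is measured by

$$c_k:=\min\big\{c:\ \text{some polynomial }q\text{ of degree}\le k\text{ has }1-|x|\le q(x)\le c(1-|x|)\text{ on }[-1,1]\big\}.$$

Let $\varepsilon_k$ be the best uniform error in approximating $|x|$ on $[-1,1]$ by a polynomial of degree at most $k$. Bernstein [13] proved that $\beta:=\lim_kk\varepsilon_k$ exists and is positive. Its value is $0.2801\ldots$ [14].

**Theorem 3.3 (Optimal coefficient of the joint error).** *Let $k\ge2$.*

*(a) There is $A_k<\infty$ such that $D_{c_k}\le A_kd_k$ in every problem. Hence error $c_k\lambda^\star+A_kd_k$ is achievable. One may take $A_2=A_4=1$.*

*(b) No smaller coefficient is achievable: $\lim_{\lambda\downarrow0}\mathfrak M_k(\lambda,0)/\lambda=c_k$.*

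*(c) The coefficients satisfy*

$$c_2=c_3=2,\qquad c_4=c_5=\frac{17+7\sqrt7}{27},\qquad c_k=1+\frac{2\beta+o(1)}{k}\quad(k\to\infty).$$

We prove this in Appendix D.3. A third classifier does not lower the coefficient, while a fourth gives the guarantee

$$R(g;Q)\le1.316\,\lambda^\star+d_4.$$

For large $k$, reducing the coefficient of $\lambda^\star$ increases the sensitivity to $d_k$. The next theorem, proved in Appendix D.4, determines this trade-off.

**Theorem 3.4 (Joint dependence on $k$, $\lambda$ and $d$).** *Let $k\ge2$, $\lambda\in(0,1/4]$ and $d\in[0,1]$. Put $L:=\min\{k,\log(e+\lambda/d)\}$, with $L=k$ if $d=0$. Then, up to absolute constant factors,*

$$\mathfrak M_k(\lambda,d)-\lambda\ \asymp\ d+\frac{\lambda}{\sqrt{kL}}.$$

The rate $\lambda/k$ thus requires $d/\lambda$ to be exponentially small in $k$. When $d/\lambda$ is a fixed inverse power of $k$, the second term has order $\lambda/\sqrt{k\log k}$.

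### 3.3 Theoretical analysis of restricted learners

Many existing guarantees concern a member of $\mathcal H$, a random member of $\mathcal H$ (a Gibbs classifier), or a predictor fitted on the source alone. Each restriction can cost a factor arbitrarily close to two.

**Proposition 2 (The cost of common restrictions).**

*(a) If Definition 2 is restricted to proper predictors, or to deterministic predictors, its value is $\min\{1,2\lambda+d\}$ for every $k\ge2$.*

*(b) Let $\lambda=1/N$ for an integer $N\ge3$. There are a class $\mathcal H$, a source $P$ and a family of target marginals, including $P_X$, that all have $D_1=0$. Error $\lambda$ is therefore achievable over $\mathcal Q_\lambda$ for each of them. However:*

- *every Gibbs classifier has worst-case error at least $2\lambda(1-\lambda)$ when $Q_X=P_X$;*
- *every predictor chosen without access to $Q_X$ has worst-case error at least $2\lambda(1-\lambda)$ for some marginal in the family.*

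The proof is in Appendix D.5. Attaining Theorem 3.1 therefore requires using the target inputs to construct the predictor. It is not enough to use them to estimate a discrepancy afterwards.

## 4 Conclusion and future directions

We identified the smallest divergence in adaptation bounds of the form $c\lambda^\star+\text{divergence}$, and computed the exact minimax error under discrepancies of every order. The leading constants of the classical bound cannot be improved using pairwise disagreement alone. They can be improved using four or more classifiers.

Theorem 3.1 is exact for each class, whereas the lower bounds in Section 3.2 are worst-case over classes. Particular classes may admit better constants. We also do not claim that the sampling terms in Appendix C are optimal. Determining these terms, and extending Theorem 3.3 to many labels, are natural next steps.

# Appendix

Throughout, $K$ denotes an absolute constant whose value may change between occurrences.

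## A Extended related work

**Discrepancies that depend on the predictor.** Several refinements of (1) fix one argument of the discrepancy to be a learned classifier [6, 7, 10]. A related step applies to a multiaccurate predictor [15], meaning one with $\mathbb E_P[(g-Y)(1-2h)]=0$ for all $h\in\mathcal H$. Such a predictor has $\rho_P(g,h)=R(h;P)$, so

$$R(g;Q)\le\lambda^\star+\sup_h\{\rho_Q(g,h)-\rho_P(g,h)\}.$$

We claim no novelty for this way of removing the source-error term; see [11] for multiaccuracy under distribution shift. Every additive term of this kind is at least $\Delta_1$. Proposition 2(b) shows that the resulting error can be almost twice the optimum if $g$ is fitted on the source alone.

**Minimax aggregation.** The duality in Lemma D.1 is of the kind used by Balsubramani and Freund [16] to combine classifiers with known error bounds. Bousquet, Kane and Moran [17] improve a triangle-inequality factor in density estimation by seeking an improper output that is close to all candidates at once. The same principle operates here. Generalized discrepancy [18] also optimizes against a set of possible target labellings, and committee disagreement appears in PAC-Bayesian adaptation bounds [5]. Theorem 3.1 is similar in form to the randomization criterion for comparing experiments [19].

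**Polynomial approximation.** The duality between approximating $|x|$ and matching moments is a standard lower-bound technique [20, 21]. The two regimes of Theorem 3.4 parallel those for learning a population of binomial parameters [22]. That work also bounds the Bernstein-basis coefficients of Chebyshev polynomials. Lemma D.3 is a version without a prefactor depending on $k$, which we need for matching rates.

## B Extension to other losses

**Metric losses.** Let the labels form a finite set and let the loss $\ell$ be a metric, as in multiclass classification. Predictors now output distributions on labels, and the dissent becomes $u_\mu(x):=\min_y\mathbb E_{h\sim\mu}\ell(y,h(x))$. Proposition 1 and Theorem 3.1 remain valid. In Appendix D.1, replace the majority vote by a minimizing label and use one copy of $L^2(Q_X)$ per label. The argument needs only the triangle inequality, affinity of the risk and weak compactness.

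**Squared loss.** Now let labels and predictors be real-valued, with $\mathcal H\subset L^2(P_X)\cap L^2(Q_X)$ and $R(g;Q)=\mathbb E_Q(g-Y)^2$. The discrepancy of [4] is

$$\sup_{h,h'}\big|\,\|h-h'\|_Q^2-\|h-h'\|_P^2\,\big|,$$

where the norms are those of $L^2(Q_X)$ and $L^2(P_X)$. Define the minimax error as in Definition 2, for all $\lambda,d\ge0$.

**Theorem B.1.** *For the squared loss, the minimax errors of unrestricted and of proper predictors are, respectively,*

$$\max_{0\le a\le\lambda}\big(\sqrt{a+d/2}+\sqrt{\lambda-a}\big)^2\qquad\text{and}\qquad\max_{0\le a\le\lambda}\big(\sqrt{4a+d}+\sqrt{\lambda-a}\big)^2.$$

*For $d\le2\lambda$, these equal $2\lambda+d$ and $5\lambda+5d/4$.*

*Proof.* For the unrestricted upper bound, we use the variance argument behind Kirszbraun's extension theorem [23]. If $h,h'$ are independent draws from a committee $\mu$, then

$$\min_g\mathbb E_\mu\|g-h\|_Q^2=\tfrac12\mathbb E\|h-h'\|_Q^2\le\tfrac12\mathbb E\|h-h'\|_P^2+\tfrac d2\le\mathbb E_\mu R(h;P)+\tfrac d2.$$

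The minimum is attained at the committee mean. Apply the minimax theorem on the convex hull of any finite subclass. It shows that the balls $\{g:\|g-h\|_Q^2\le R(h;P)+d/2\}$ have the finite intersection property. They are weakly compact, so some $g$ lies in all of them. For every $h$,

$$\sqrt{R(g;Q)}\le\sqrt{R(h;P)+d/2}+\sqrt{R(h;Q)}.$$

Letting $h$ approach the joint optimum gives the upper bound.

For the unrestricted lower bound, fix $a\in[0,\lambda]$. Let $P_X$ and $Q_X$ be uniform on disjoint sets $\{s_1,\dots,s_N\}$ and $\{t_1,\dots,t_N\}$, with source label $0$. Put

$$h_i=\sqrt{Na}\,\mathbf 1_{s_i}+\sqrt{N(a+d/2)}\,\mathbf 1_{t_i}.$$

Each $h_i$ has source risk $a$, and the discrepancy is $d$. Let $S=(\sqrt{a+d/2}+\sqrt{\lambda-a})^2$. Under the target labelling $\sqrt{NS}\,\mathbf 1_{t_i}$, the target risk of $h_i$ is $\lambda-a$. These $N$ labellings are orthogonal with squared norm $S$, so every $g$ has average risk at least $S(1-1/N)$. Let $N\to\infty$.

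For the proper upper bound, let $\hat h$ minimize the source risk up to $\eta$. Then $\|\hat h-h\|_Q^2\le4(R(h;P)+\eta)+d$ for all $h$. Apply the triangle inequality as above and let $\eta\to0$.

For the proper lower bound, use one source point with label $0$ and one target point. Let $h_\pm$ take the values $\pm\sqrt a$ and $\pm\sqrt{a+d/4}$ on them. Both target labels $\pm(\sqrt{a+d/4}+\sqrt{\lambda-a})$ are admissible. Each hypothesis has risk $(\sqrt{4a+d}+\sqrt{\lambda-a})^2$ on one of them.

The closed forms follow from Cauchy–Schwarz, with equality at $a=\lambda/2-d/4$ and $a=(16\lambda-d)/20$, respectively. ∎

## C Empirical estimation of the minimax predictor

We return to binary labels. Suppose the learner has $n$ labelled source examples, with empirical law $\hat P$, and $n'$ unlabelled target examples, all independent. To predict at $x$, it proceeds as follows.

1. Insert $x$ at a uniformly random position in the target sample. Let $\hat Q$ be the empirical law of the resulting list.
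2. With a fixed deterministic solver, minimize $\max_h\{\rho_{\hat Q}(g,h)-cR(h;\hat P)\}$ over the values $g\in[0,1]$ on this list. Call the optimal value $\hat\Delta_c$.
3. Output label $1$ with probability $g(x)$.

Step 2 is a linear program with at most $n'+2$ variables. A most violated constraint can be found by one weighted empirical risk minimization over $\mathcal H$. Denote the resulting predictor by $\hat g$.

**Proposition 3.** *Let $\mathcal H$ have VC dimension at most $v$, where $v\ge1$, and assume for measurability that it is countable. Put $r:=c\sqrt{v/n}+\sqrt{v/n'}$. Then $\mathbb E|\hat\Delta_c-\Delta_c|\le Kr$ for a test point drawn from $Q_X$, and every $Q\in\mathcal Q$ satisfies*

$$\mathbb ER(\hat g;Q)\le c\lambda^\star+\Delta_c+Kr\le c\lambda^\star+D_c+Kr.$$

*Proof.* Applying (3) to the empirical and the population problem gives

$$|\hat\Delta_c-\Delta_c|\le\sup_\mu|\mathbb E_{\hat Q}u_\mu-\mathbb E_Qu_\mu|+c\sup_h|R(h;\hat P)-R(h;P)|.$$

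The Rademacher average of $\mathcal H$ on $s$ points is at most $K\sqrt{v/s}$ [25], and passing to the convex hull does not change it. The function $\psi$ is $1$-Lipschitz and vanishes at $0$. Symmetrization and contraction [25] therefore bound the expectation of the right side by $Kr$.

Next we use a leave-one-out argument, as in [24]. The list in Step 1 is i.i.d., and the position of the test point is uniform and independent of the list. Hence, for any fixed $h$,

$$\mathbb E|g(X)-h(X)|=\mathbb E\rho_{\hat Q}(g,h)\le\mathbb E\hat\Delta_c+cR(h;P).$$

Add $R(h;Q)\le cR(h;Q)$ and take the infimum over $h$. The inequality $\Delta_c\le D_c$ is shown in Appendix D.1. ∎

## D Proofs

### D.1 Proof of Proposition 1 and Theorem 3.1

**Lemma D.1.** *Let $\emptyset\ne\mathcal H'\subset\mathcal H$ and let $a:\mathcal H'\to\mathbb R$ be bounded. Then*

$$\min_g\sup_{h\in\mathcal H'}\{\rho_Q(g,h)-a(h)\}=\sup_{\mu\text{ on }\mathcal H'}\{\mathbb E_Qu_\mu-\mathbb E_\mu a\},$$

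*and the minimum is attained.*

*Proof.* Let $V$ denote the right side. For $t\in[0,1]$,

$$\mathbb E_{h\sim\mu}|t-h(x)|=t(1-m_\mu(x))+(1-t)m_\mu(x)\ge u_\mu(x), \tag{5}$$

with equality when $t$ is a majority label. Thus $\min_g\mathbb E_\mu\rho_Q(g,h)=\mathbb E_Qu_\mu$, and the left side is at least $V$.

The predictors form a convex, weakly compact subset of $L^2(Q_X)$. Each map $g\mapsto\rho_Q(g,h)=\mathbb E_Q[h+(1-2h)g]$ is affine and weakly continuous. By the minimax theorem, any finitely many of the constraints $\rho_Q(g,h)-a(h)\le V$ can be met together. By compactness, all of them can. ∎

**Proof of Proposition 1.** Let $S=\sup_h\{\rho_Q(g,h)-cR(h;P)\}$. For every $Q\in\mathcal Q$ and $h\in\mathcal H$, since $c\ge1$,

$$R(g;Q)\le\rho_Q(g,h)+R(h;Q)\le S+c\,(R(h;P)+R(h;Q)).$$

Taking the infimum over $h$ gives $W_c(g)\le S$. Conversely, label the target by $h$. Then $R(g;Q)=\rho_Q(g,h)$ and $\lambda^\star\le R(h;P)$, so $W_c(g)\ge S$. Part (b) is Lemma D.1 with $a(h)=cR(h;P)$. ∎

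**Proof of Theorem 3.1.** Taking $t=Y$ in (5) gives

$$\mathbb E_\mu R(h;P)\ge\mathbb E_Pu_\mu. \tag{6}$$

Together with (3), this shows $\Delta_c\le D_c$, which is (a).

For (b), choose $\mu$ with $\mathbb E_Qu_\mu-c\,\mathbb E_Pu_\mu>D$. Label the source by the majority vote of $\mu$. Then (6) is an equality for this committee, and (3) gives $\Delta_c>D$. ∎

### D.2 Proof of Theorem 3.2

We first relate committees to the moment problem. Fix $\mu$, and let $U$ and $U'$ have the laws of $u_\mu(X)$ under $P_X$ and $Q_X$. Draw $h_1,\dots,h_k$ independently from $\mu$. Given $X$, their predictions are i.i.d. Bernoulli$(m_\mu(X))$. Replacing $m$ by $1-m$ does not change the law of the agreement pattern. The two pattern laws are therefore $\Pi_k(U)$ and $\Pi_k(U')$, and convexity of total variation gives

$$\mathrm{TV}(\Pi_k(U),\Pi_k(U'))\le d_k. \tag{7}$$

**Upper bound.** The predictor $g\equiv1/2$ has risk $1/2$. For the other term, fix $\eta>0$ and let $\mathcal H'=\{h:R(h;P)\le\lambda+\eta\}$. This set is nonempty because $\mathcal Q_\lambda\neq\emptyset$.

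For a committee on $\mathcal H'$, (6) gives $\mathbb EU\le\mathbb E_\mu R(h;P)\le\lambda+\eta$. By (7) and Lemma D.1, some $g$ satisfies

$$\rho_Q(g,h)\le R(h;P)+G_k(\lambda+\eta,d)\qquad\text{for all }h\in\mathcal H'.$$

For $Q\in\mathcal Q_\lambda$, choose $h$ with $R(h;P)+R(h;Q)\le\lambda+\eta$. It belongs to $\mathcal H'$, so

$$R(g;Q)\le\lambda+\eta+G_k(\lambda+\eta,d).$$

Pairs of laws on $[0,1/2]$ form a weakly compact set, on which the objective and the constraint functions defining $G_k$ are continuous. Hence $G_k(\lambda+\eta,d)\to G_k(\lambda,d)$ as $\eta\downarrow0$.

**Lower bound.** Take a feasible pair $(U,U')$ and put $a=\mathbb EU$. For $N\ge k$, let $\mathcal X=\{0,1\}^N$ and $h_i(x)=x_i$.

Under $P$, the coordinates are i.i.d. Bernoulli$(U)$ given $U$, and $Y=0$. Under $Q_X$, they are generated in the same way from $U'$. Then $R(h_i;P)=a$. Any $k$ distinct coordinates have pattern laws $\Pi_k(U)$ and $\Pi_k(U')$. A pattern with repeated coordinates is a function of one with distinct coordinates. Thus $d_k\le d$.

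Let $M(x)$ be the majority bit, with ties resolved as $0$. Let $u(x)$ be the minority fraction, and put $b=\mathbb E_Qu(X)$. Since $\psi$ is $1$-Lipschitz and the coordinate average has conditional variance at most $1/(4N)$,

$$b\ge\mathbb EU'-\frac1{2\sqrt N}.$$

Choose $s\in[0,1]$ with $s(1/2-b)=\min\{\lambda-a,\,1/2-b\}$. Define $Q^i$ by setting $Y=x_i$ and then, if $x_i=M(x)$, flipping this label with probability

$$\frac{s\,(1/2-u(x))}{1-u(x)}.$$

Given the number of ones, the event $x_i=M(x)$ has probability $1-u(x)$ by exchangeability. Therefore $R(h_i;Q^i)=s(1/2-b)\le\lambda-a$, and $Q^i\in\mathcal Q_\lambda$.

Under the uniform mixture of the $Q^i$, the probability that $Y\ne M(x)$ given $x$ is $u(x)+s(1/2-u(x))\le1/2$. Every predictor thus has average risk at least

$$b+s(1/2-b)=\min\{1/2,\ \lambda+b-a\}.$$

Let $N\to\infty$ and take the supremum over $(U,U')$.

**The case $k=2$.** For a feasible pair with $a=\mathbb EU$, the constraint and Jensen's inequality give

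$$\mathbb EU'\le\mathbb E[2U'(1-U')]\le d+\mathbb E[2U(1-U)]\le d+2a(1-a).$$

Hence $G_2\le d+a_0-2a_0^2$, where $a_0=\min\{\lambda,1/4\}$.

Conversely, let $t=\min\{1/2,\,d+2a_0(1-a_0)\}$. Take $U\equiv a_0$, and let $U'$ equal $1/2$ with probability $2t$ and $0$ otherwise. The two disagreement probabilities are $2a_0(1-a_0)$ and $t$, so the pair is feasible. Since $\mathbb EU'=t$,

$$\lambda+G_2\ge\lambda-a_0+t\ge\min\{1/2,\ \lambda+d+a_0-2a_0^2\}.$$

This proves (4). ∎

### D.3 Proof of Theorem 3.3

Any admissible $q$ in the definition of $c_k$ vanishes at $\pm1$. Thus $q=(1-x^2)p$ with $\deg p\le k-2$, and the condition becomes $1\le(1+|x|)p(x)\le c$. Rescaling by $2/(1+c)$ gives

$$c_k=\frac{1+\delta_k}{1-\delta_k},\qquad\delta_k:=\min_{\deg p\le k-2}\ \max_{|x|\le1}\big|1-(1+|x|)p(x)\big|. \tag{8}$$

The minimum exists by finite dimensionality, and $p\equiv2/3$ shows $\delta_k\le1/3$. Averaging $q(x)$ with $q(-x)$ shows that $q$ may be taken even.

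**Lemma D.2.** *Let $q$ be even, of degree at most $k$, with $1-|x|\le q(x)\le c(1-|x|)$ on $[-1,1]$. Write*

$$\tfrac12q(2m-1)=\sum_{j=0}^kb_j\binom kjm^j(1-m)^{k-j},\qquad A:=\max_jb_j-\min_jb_j.$$

*Then $D_c\le Ad_k$ and $G_k(\lambda,d)\le(c-1)\lambda+Ad$.*

*Proof.* Evenness gives $b_j=b_{k-j}$. If $S$ counts the ones among $k$ bits, then $b_S$ is consequently a function of their agreement pattern. Its mean under $\Pi_k(U)$ is $\frac12\mathbb Eq(2U-1)$, which lies between $\mathbb EU$ and $c\,\mathbb EU$. Hence

$$\mathbb EU'-c\,\mathbb EU\le A\cdot\mathrm{TV}(\Pi_k(U),\Pi_k(U')).$$

Both claims follow, the first by (7). ∎

**Part (a) and the small values of $k$.** Lemma D.2 applied to an optimal $q$ gives a finite $A_k$. Evenness gives $c_2=c_3$ and $c_4=c_5$.

For $k=2$, the polynomial $p$ is constant, so $c_2=2$. The choice $q=1-x^2$ has coefficients $(b_j)=(0,1,0)$, so $A_2=1$.

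For $k=4$, we must minimize the ratio of the maximum to the minimum of $\phi_t(x)=(1+x)(1-tx^2)$ on $[0,1]$, over $t<1$. At $t=1/2$, the minimum is $1$, attained at both endpoints. The maximum is attained at $x_0=(\sqrt7-1)/3$ and equals $(17+7\sqrt7)/27$.

The ratio $\phi_t(x_0)/\phi_t(0)$ decreases in $t$, while $\phi_t(x_0)/\phi_t(1)$ increases. So $t=1/2$ is optimal. The polynomial $q=(1-x^2)(1-x^2/2)$ has coefficients $(0,\frac14,1,\frac14,0)$, so $A_4=1$.

**Part (b).** Lemma D.2 and Theorem 3.2 give $\mathfrak M_k(\lambda,0)\le c_k\lambda$.

For the converse, let $\delta(\eta)$ be the minimum in (8) with the interval replaced by $I_\eta=[-1+\eta,1-\eta]$, where $0<\eta\le1/2$. The minimizers are uniformly bounded on $[-1/2,1/2]$, so they have a convergent subsequence as $\eta\downarrow0$. It follows that $\delta(\eta)\to\delta_k$. Also $\delta(\eta)>0$, because $1/(1+|x|)$ is not a polynomial on $I_\eta$.

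By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $I_\eta$ with $|\sigma|(I_\eta)=1$ such that

$$\int d\sigma=\delta(\eta),\qquad\int(1+|x|)p(x)\,d\sigma=0\quad\text{whenever }\deg p\le k-2.$$

For small $\theta>0$, complete the measures $\theta\,d\sigma^-/(1-|x|)$ and $\theta\,d\sigma^+/(1-|x|)$ to probability laws by adding mass at $x=1$. Let $U$ and $U'$ be $(1-|x|)/2$ under these two laws. Then

$$\mathbb EU=\frac{\theta(1-\delta(\eta))}4,\qquad\mathbb EU'=\frac{\theta(1+\delta(\eta))}4.$$

Given $x$, a non-unanimous pattern has probability $m^j(1-m)^{k-j}+m^{k-j}(1-m)^j$, where $m=(1+x)/2$ and $0<j<k$. This has the form $(1-x^2)p(x)$ with $\deg p\le k-2$, so its expectations under the two laws agree. Thus $\Pi_k(U)=\Pi_k(U')$.

For every sufficiently small $\lambda$, choose $\theta$ so that $\mathbb EU=\lambda$. Theorem 3.2 gives

$$\mathfrak M_k(\lambda,0)\ge\mathbb EU'=\lambda\,\frac{1+\delta(\eta)}{1-\delta(\eta)}.$$

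Let $\lambda\downarrow0$ and then $\eta\downarrow0$.

**The asymptotics in part (c).** By (8), it suffices to prove $k\delta_k\to\beta$. Note that $\delta_k$ is the least $\delta$ for which some polynomial $f$ of degree at most $k$ satisfies

$$\big||x|-f(x)\big|\le\delta(1-|x|)\qquad\text{on }[-1,1].$$

In particular, $\delta_k\ge\varepsilon_k$.

For the upper bound, we localize a best approximation near the origin. Let $l\ge3$ and $j=\lceil\sqrt l\rceil+1$. Set

$$w(x)=(1-x^2)^j,\qquad z(x)=\frac{1-w(x)}{x^2},\qquad F(x)=\frac{x^2}{1+|x|}.$$

The function $z$ is a polynomial of degree $2j-2$ with $0\le z\le j$ on $[-1,1]$. Since $|x|^3=x^2-(1-x^2)F(x)$, we have

$$|x|=w(x)|x|+z(x)\big(x^2-(1-x^2)F(x)\big). \tag{9}$$

The second derivative $F''(x)=2/(1+|x|)^3$ is Lipschitz. By Jackson's theorem [26], some polynomial of degree at most $l$ approximates $F$ uniformly within $K/l^3$. On the right side of (9), replace $F$ by this polynomial and $|x|$ by its best approximation of degree $l$. The result $f$ has degree at most $l+2j$.

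Because

$$w(x)\le(1-|x|)\,e^{|x|-(j-1)x^2}\le(1-|x|)\,e^{1/(4(j-1))},$$

we obtain

$$\big||x|-f(x)\big|\le(1-|x|)\Big(e^{1/(4(j-1))}\varepsilon_l+\frac{2Kj}{l^3}\Big)=(1-|x|)\,\frac{\beta+o(1)}l.$$

Choose the largest $l$ with $l+2j\le k$. Then $l/k\to1$, which completes the proof. ∎

### D.4 Proof of Theorem 3.4

We show that $G_k(\lambda,d)\asymp d+\lambda/\sqrt{kL}$. This suffices: since $G_k\le1/2$ and $\lambda\le1/4$, Theorem 3.2 gives $G_k/2\le\mathfrak M_k-\lambda\le G_k$.

Let $T_l$ denote the Chebyshev polynomial of degree $l$.

**Lemma D.3.** *If $0\le l\le k/2$ and $T_l(2m-1)=\sum_jb_j\binom kjm^j(1-m)^{k-j}$, then $|b_j|\le4e^{2l^2/k}$ for all $j$.*

*Proof.* With $m=\cos^2\theta$,

$$T_l(2m-1)=\operatorname{Re}\big[(\cos\theta+i\sin\theta)^{k+l}(\cos\theta-i\sin\theta)^{k-l}\big].$$

Divide by $\cos^{2k}\theta$ and compare powers of $\tan\theta$. This shows that $\binom kj|b_{k-j}|$ is the absolute value of the coefficient of $\zeta^{2j}$ in

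$$\Phi(\zeta)=(1+\zeta)^{k+l}(1-\zeta)^{k-l}.$$

For $j\in\{0,k\}$, this value is $1$. Otherwise, put $s^2=j/(k-j)$ and $\tau=2s/(1+s^2)=2\sqrt{j(k-j)}/k$. For $\zeta=se^{i\varphi}$ and $y=\tau\cos\varphi$, we have $|1\pm\zeta|^2=(1+s^2)(1\pm y)$. Therefore

$$\frac{|\Phi(\zeta)|}{(1+s^2)^k}=(1-y^2)^{(k-l)/2}(1+y)^l\le e^{-ky^2/4+ly}\le e^{2l^2/k}e^{-ky^2/8}.$$

Using $\sin\varphi\ge2\varphi/\pi$ on $[0,\pi/2]$, the average of $e^{-ky^2/8}$ over the circle is at most

$$\int_0^\infty e^{-k\tau^2t^2/8}\,dt=\frac{\sqrt{2\pi}}{\tau\sqrt k}.$$

The standard binomial estimate [27, Lemma 17.5.1] gives

$$\binom kj\frac{s^{2j}}{(1+s^2)^k}=\binom kj\Big(\frac jk\Big)^j\Big(1-\frac jk\Big)^{k-j}\ge\sqrt{\frac k{8j(k-j)}}=\frac1{\tau\sqrt{2k}}.$$

Cauchy's coefficient formula now yields $|b_{k-j}|\le2\sqrt\pi\,e^{2l^2/k}$. ∎

**Upper bound.** If $kL<16$, use $G_k\le G_2\le d+\lambda$. Assume from now on that $kL\ge16$.

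Expand $1/(1+|x|)=\sum_l\gamma_lT_l(x)$. The function $\theta\mapsto1/(1+|\cos\theta|)$ is continuous and piecewise smooth, so two integrations by parts give $|\gamma_l|\le K/(1+l)^2$. For $2\le r\le k/2$, put

$$t_r=\sum_{l>r-2}|\gamma_l|\le\frac Kr,\qquad q(x)=(1-x^2)\Big(t_r+\sum_{l\le r-2}\gamma_lT_l(x)\Big).$$

This polynomial is even, has degree at most $r$, and satisfies

$$1-|x|\le q(x)\le(1+4t_r)(1-|x|).$$

We have $1-x^2=(T_0-T_2)/2$ and $2T_2T_l=T_{l+2}+T_{|l-2|}$. Hence the $l$-th Chebyshev coefficient of $q$ is also at most $K/(1+l)^2$ in absolute value. By Lemma D.3, the constant in Lemma D.2 satisfies

$$A\le K\sum_{l\le r}\frac{e^{2l^2/k}}{(1+l)^2}\le K\Big(1+\frac{e^{2r^2/k}}{\sqrt k}\Big),$$

where we split the sum at $l=\sqrt k$.

Take $r=\lfloor\sqrt{kL}/2\rfloor$, which lies in $[2,k/2]$. Lemma D.2 gives

$$G_k\le K\Big(\frac\lambda{\sqrt{kL}}+d+\frac{d\,e^{L/2}}{\sqrt k}\Big).$$

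Finally, $d\,e^L\le ed+\lambda$ by the definition of $L$. Thus $d\,e^{L/2}\le ed+\lambda/\sqrt L$, as required.

**Lower bound.** Take $U\equiv0$, and let $U'$ equal $1/2$ with probability $d$ and $0$ otherwise. This gives $G_k\ge d/2$.

For the other term, put

$$l=\min\{k,\lceil\log_2(2+2\lambda/d)\rceil\},\qquad\omega^2=\frac l{4ek},$$

with $l=k$ if $d=0$. Then $2\le l\le4L$.

Apply the Hahn–Banach and Riesz theorems to the distance from $|x|$ to polynomials of degree at most $l$. They give random variables $Z,Z'\in[-1,1]$ whose moments agree through order $l$, and for which $\mathbb E|Z|-\mathbb E|Z'|=2\varepsilon_l$.

With probability $2\lambda$, set $U=(1-\omega|Z|)/2$, and otherwise set $U=0$. Define $U'$ from $Z'$ in the same way. Then $\mathbb EU\le\lambda$. Since $\inf_{l\ge2}l\varepsilon_l>0$,

$$\mathbb EU'-\mathbb EU=2\lambda\omega\varepsilon_l\ge\frac{\lambda}{K\sqrt{kL}}.$$

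It remains to check the total variation constraint. Consider $k$ signs that are conditionally independent with mean $\omega Z$. Their density with respect to the uniform law on $\{\pm1\}^k$ is

$$\xi\mapsto\sum_{S\subset[k]}\omega^{|S|}\,\mathbb E[Z^{|S|}]\prod_{i\in S}\xi_i.$$

By Cauchy–Schwarz and Parseval's identity, the total variation distance between this law and its analogue for $Z'$ is at most

$$\Big(\sum_{j=l+1}^k\binom kj\omega^{2j}\Big)^{1/2}\le\Big(\sum_{j>l}4^{-j}\Big)^{1/2}\le2^{-l}.$$

The first sum is empty when $l=k$. The agreement pattern of these signs has law $\Pi_k((1-\omega|Z|)/2)$. Hence $\mathrm{TV}(\Pi_k(U),\Pi_k(U'))$ is zero if $l=k$, and at most $2\lambda\,2^{-l}\le d$ otherwise. ∎

### D.5 Proof of Proposition 2

**Part (a).** The upper bound follows from (1), because $d_2\le d_k$ and $\inf_hR(h;P)\le\lambda$.

For the lower bound, let $\mathcal X=\{0,1\}$, $h_0\equiv0$ and $h_1(x)=x$. The source puts mass $2\lambda$ on $x=1$ with a fair-coin label, and the remaining mass on $x=0$ with label $0$. Both hypotheses have source error $\lambda$.

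Let $Q_X(1)=\min\{1,2\lambda+d\}$, so that $d_k\le d$ for all $k$. The targets labelled by $h_0$ and by $h_1$ both belong to $\mathcal Q_\lambda$. A deterministic predictor is wrong at $x=1$ for one of them.

**Part (b).** Let $\mathcal X=\{0,\dots,N\}$ and $h_i=\mathbf 1_{\{i\}}$ for $1\le i\le N$. The source is uniform on $\{1,\dots,N\}$ with label $0$, so $R(h_i;P)=\lambda$. Any target labelled by some $h_i$ therefore has joint error at most $\lambda$.

The family consists of $P_X$ and the marginals $Q_X^j$, which put mass $2\lambda$ on $j$ and the rest on $0$. For a committee with weights $\mu_i$, we have $u_\mu(i)=\psi(\mu_i)$ and $u_\mu(0)=0$. Symmetry and subadditivity of $\psi$ give $\psi(\mu_j)\le\sum_{i\ne j}\psi(\mu_i)$. Thus

$$\mathbb E_{Q_X^j}u_\mu=2\lambda\psi(\mu_j)\le\lambda\sum_i\psi(\mu_i)=\mathbb E_Pu_\mu,$$

and $D_1=0$ throughout the family.

For a predictor $g$, let $t=N^{-1}\sum_{i=1}^Ng(i)$. On $P_X$ labelled by $h_i$, its risk averaged over $i$ is $\lambda(1+(N-2)t)$. On $Q_X^j$ labelled by $h_j$, its risk averaged over $j$ is at least $2\lambda(1-t)$.

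The first quantity is at least $2\lambda(1-\lambda)$ when $t\ge1/N$, and the second is at least $2\lambda(1-\lambda)$ when $t\le1/N$. This proves the claim for predictors chosen without $Q_X$. A Gibbs classifier has $t=1/N$, so the first bound applies to it already at $Q_X=P_X$. ∎
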